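# Lower bounds for the uniform approximation of the IDS on convex domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a cube of side $n$, the expected normalized eigenvalue counting function of a stationary Schrödinger operator on $\mathbb Z^d$ lies within $d/n$ of the integrated density of states (IDS), whatever the potential. We show that this uniform surface-order bound fails on other convex domains. For the dilates of a convex body in dimension $d\ge2$, the worst error over bounded potentials with finite-range correlations has order $1/n$ for centrally symmetric polytopes, and order exactly $(\log\log n)/n$ for centrally symmetric bodies with $C^2$ boundary. For every body without central symmetry it lies, up to constants, between $\log n/(n\log\log n)$ and $(\log n)/n$. The examples depend on $n$ and have correlation range $O(n^2)$. For $d=2$ they can be taken arbitrarily small, while for $d\geq 3$ their size depends on $n$. In the plane, a single small ergodic potential violates the surface-order bound along a subsequence.

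## 1 Introduction

The IDS $N$ of a random Schrödinger operator $H_\omega=-\Delta+\omega$ on $\ell^2(\mathbb Z^d)$ counts energy levels per unit volume. By the Pastur–Shubin formula it is the limit of the normalized eigenvalue counting functions $\bar N(\Lambda,\omega)$ of finite samples $\Lambda$, see [PF92]. On the lattice the convergence is uniform in the energy [LMV08, LSV11, SSV17], and it holds along general Følner sequences [PS16].

Kämper, Schumacher, Schwarzenberger and Veselić [KSSV26] derived explicit confidence regions for $N$ from samples on cubes of side $n$. Their regions have width of order $n^{-1/2}$, and they identify the geometric error as the obstacle to improvement. One part of that error survives averaging over any number of independent samples, namely the *bias*
$$\|\mathbb E\bar N(\Lambda,\cdot)-N\|_\infty .$$
For cubes it is $O(1/n)$, see [KSSV26, Section 4]. The proof uses that cubes tile the lattice. Extensions to other tiling sequences, and less precise ones based on quasi-tilings, are described in [KSSV26, Section 7]. This raises two questions.

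- *Is tiling only a convenience, so that the bias is always bounded by a multiple of the surface-to-volume ratio?*
- *If it is not, how does the best bound depend on the shape of the sample?*

The answers can already be seen in the plane. Let $\beta_\varepsilon(\Lambda)$ be the supremum of the bias over all stationary potentials with $|\omega_x|\le\varepsilon$ and finite, but arbitrary, correlation range.

**Theorem 1.1.** *Let $d=2$ and $\varepsilon>0$. Let $S_n$, $D_n$ and $T_n$ be the sets of lattice points in the $n$-fold dilates of a square, a disc and a triangle. Then, for large $n$,*
$$\beta_\varepsilon(S_n)\asymp\frac1n,\qquad \beta_\varepsilon(D_n)\asymp\frac{\log\log n}{n},\qquad \frac{\log n}{n\log\log n}\lesssim\beta_\varepsilon(T_n)\lesssim\frac{\log n}{n}.$$
*The constants depend on $\varepsilon$ and on the shape.*

#### Organisation of the paper

Section 2 fixes the model, and Section 3 states and discusses the results. Section 4 contains the geometric arguments behind the upper bounds. Section 5 constructs the potentials for the lower bounds, which are the main contribution. The proofs are completed in Section 6, and Section 7 comments on other settings.

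## 2 Notation, assumptions, and basic properties

Throughout, $d\geq2$. For finite $\Lambda\subset\mathbb Z^d$, let $\partial\Lambda$ be the set of edges joining $\Lambda$ to its complement. A **box** is a product of integer intervals, and $\Lambda_n=[0,n)^d\cap\mathbb Z^d$. A **convex body** $B\subset\mathbb R^d$ is a compact convex set with interior points, and $B_n=nB\cap\mathbb Z^d$. We write $e(t)=\exp(2\pi \mathrm i t)$.

For $\omega\in\mathbb R^{\mathbb Z^d}$ let
$$H_\omega\psi(x)=\sum_{\|y-x\|_1=1}(\psi(x)-\psi(y))+\omega_x\psi(x).$$
Let $N(\Lambda,\omega)(E)$ be the number of eigenvalues $\le E$ of the compression of $H_\omega$ to $\ell^2(\Lambda)$, and put $\bar N(\Lambda,\omega)=N(\Lambda,\omega)/|\Lambda|$. We use the two assumptions of [KSSV26] on the law $\mathbb P$ of $\omega$.

- **(M1)** $\mathbb P$ is invariant under translations.
- **(M2)** For some $r\geq0$, the restrictions of $\omega$ to finite sets at mutual $\ell^1$-distance greater than $r$ are independent.

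The first lemma is the usual tiling argument, compare [SSV17, KSSV26].

**Lemma 2.1.** *Assume (M1). Then $\mathbb E\bar N(\Lambda_n,\cdot)$ converges uniformly to a function $N$, the IDS. For each $E$, the **defect** $\delta(\Lambda)=\mathbb EN(\Lambda,\cdot)(E)-|\Lambda|N(E)$ has the following properties.*

- **(A1)** *$\delta(\Lambda+z)=\delta(\Lambda)$ for $z\in\mathbb Z^d$.*
- **(A2)** *If $\Lambda$ is partitioned into sets $\Lambda(i)$, then $|\delta(\Lambda)-\sum_i\delta(\Lambda(i))|$ is at most the number of edges joining different parts.*
- **(A3)** *$|\delta(\Gamma)|\le\frac12|\partial\Gamma|$ for every box $\Gamma$.*

*Proof.* Removing the hopping across one edge is a perturbation with one positive and one negative eigenvalue. It changes a counting function by at most one, so $\mathbb EN(\Lambda,\cdot)(E)$ satisfies (A1) and (A2). Filling $\Lambda_n$ with translates of $\Gamma$, up to $O(n^{d-1})$ sites, gives
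$$\limsup_{n\to\infty}\|\mathbb E\bar N(\Lambda_n,\cdot)-\mathbb E\bar N(\Gamma,\cdot)\|_\infty\le\frac{|\partial\Gamma|}{2|\Gamma|}.$$
This yields the Cauchy property and (A3). ∎

Since cubes and single sites are boxes, we obtain
$$\|\mathbb E\bar N(\Lambda_n,\cdot)-N\|_\infty\le\frac dn,\qquad |\delta(\Lambda)-\delta(\Lambda')|\le3d\,|\Lambda\triangle\Lambda'|. \tag{2.1}$$

The **signature** $\sigma$ of a real quadratic form is the number of its positive eigenvalues minus the number of its negative ones. It is invariant under invertible linear substitutions and obeys two standard rules.

- **(S1)** A perturbation of rank $m$ changes $\sigma$ by at most $2m$. Restriction to a subspace of codimension $m$ changes it by at most $m$.
- **(S2)** The form $\mathcal Q(x)+2\langle p,Ax\rangle$ in the variables $(x,p)$ has the same signature as $\mathcal Q$ restricted to $\ker A$. We then call $p$ a **multiplier**.

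Rule (S1) is interlacing. For (S2), write $x=x_0+x_1$ with $x_0\in\ker A$ and $x_1\perp\ker A$. A shift of $p$ absorbs all terms of $\mathcal Q$ containing $x_1$, and $2\langle p,Ax_1\rangle$ has signature zero.

## 3 Main results: The bias on convex bodies

**Theorem 3.1 (Lower bounds).** *Let $B\subset\mathbb R^d$ be a convex body of one of the following two types, and put*
$$a_n=\begin{cases}\dfrac{\log n}{n\log\log n}&\text{if $B$ is not centrally symmetric},\\[2mm] \dfrac{\log\log n}{n}&\text{if $B$ is centrally symmetric with $C^2$ boundary}.\end{cases}$$
*There is $c>0$ such that for every large $n$ some random potential with finitely many values satisfies (M1), (M2) with $r\le2dn^2$, and*
$$|\mathbb E\bar N(B_n,\cdot)(2d)-N(2d)|\ge ca_n,\qquad \mathbb P\big(\|\bar N(B_n,\omega)-N\|_\infty\ge ca_n\big)\ge c .$$
*If $d=2$ and $\varepsilon>0$, the values can be taken from a finite set $F_\varepsilon\subset[-\varepsilon,\varepsilon]$ independent of $n$. The constant $c$ then depends on $\varepsilon$.*

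**Theorem 3.2 (Upper bounds).** *For every convex body $B$ there is $C_B$ such that, for every $\mathbb P$ satisfying (M1) and all large $n$,*
$$\|\mathbb E\bar N(B_n,\cdot)-N\|_\infty\le\frac{C_B}{n}\times\begin{cases}1&\text{if $B$ is a centrally symmetric polytope},\\ \log\log n&\text{if $B$ is centrally symmetric with $C^2$ boundary},\\ \log n&\text{in general}.\end{cases}$$
*For the zero potential the left side is at least $c_B/n$, with $c_B>0$.*

Theorem 1.1 follows from these two results. In the plane, the dependence of the example on $n$ can be removed at an arbitrarily small cost in the rate.

**Corollary 3.3.** *Let $d=2$ and $\varepsilon>0$, let $B$ and $a_n$ be as in Theorem 3.1, and let $0<a_n'=o(a_n)$. There is an ergodic potential with values in $F_\varepsilon$ such that*
$$\limsup_{n\to\infty}\|\mathbb E\bar N(B_n,\cdot)-N\|_\infty/a_n'=\infty .$$

### 3.1 Discussion of scope and limitations

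By (2.1), the bias on cubes is at most $d/n$ for every correlation range. Theorem 3.1 shows that no argument can extend such a bound to balls or simplices. If a bound $C_r/n$ holds for all bounded potentials of range $r$, then $C_r\gtrsim\log\log r$ for a ball and $C_r\gtrsim\log r/\log\log r$ for a simplex.

The general logarithmic upper bound is Courant's dyadic argument for the remainder in Weyl's law [Cou20]. For the Laplacian on smooth domains, Seeley removed that logarithm [See78]; see [FL24] for the history. Our examples show that on the lattice a loss remains, even on a disc, once weak ergodic potentials are admitted. Dietlein [Die18] obtained trace expansions with a surface-order second term for ergodic operators. These concern boxes and require kernel decay and regular test functions, or localization.

Central symmetry also governs the Hadwiger–Glur theorem on dissections of polygons by translations [HG51], and the reflection argument of Section 4 is in that spirit. However, an obstruction to dissections does not by itself say anything about eigenvalues. We know of no published example of a Schrödinger operator on $\mathbb Z^d$ whose bias on dilated convex bodies exceeds surface order.

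There are three limitations.

- The correlation range grows with $n$, and the potential in Corollary 3.3 is not claimed to satisfy (M2). We obtain nothing beyond $1/n$ for independent potentials.
- For $d\ge3$ the examples contain walls whose height depends on $n$.
- Without central symmetry, the two bounds differ by a factor $\log\log n$.

### 3.2 Strategy of the proofs

At the centre of the band, the planar Laplacian is a discrete wave operator whose characteristics are the lattice diagonals. We use this familiar fact to treat one family of diagonals as independent wires.

A potential pattern followed by its negated mirror image has no effect on wires that traverse both, much as a double barrier is transparent at resonance. If the boundary of the sample ends a wire between the two patterns, the first pattern becomes visible. Such pairs can be nested on $K$ scales, so that one wire reports $K$ digits of the position where it ends.

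On each scale, the potential compares the digits of three distant wires. It produces one additional eigenvalue below the band centre when they take prescribed values. Averaged along the boundary, this detects either slope or curvature. Each scale then contributes a term of surface order, and these terms add up. There is room for about $\log n/\log\log n$ scales that detect slope, and for about $\log\log n$ scales that detect curvature.

## 4 Geometric estimates

Let $\mathcal D$ be the class of set functions satisfying (A1)–(A3) and $\delta(-\Lambda)=\delta(\Lambda)$. It is invariant under permutations and reflections of the coordinates, and its members satisfy the second bound in (2.1). A **dyadic cube** is a set $Rx+\Lambda_R$ with $x\in\mathbb Z^d$ and $R$ a power of two. We say that it meets a subset of $\mathbb R^d$ if its convex hull does.

**Lemma 4.1.** *If $\delta\in\mathcal D$, $\Gamma$ is a dyadic cube of side $R$ and $\Pi$ is a closed half-space, then $|\delta(\Gamma\cap\Pi)|\le C_dR^{d-1}$.*

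*Proof.* We may assume that $\Gamma=\Lambda_R$ meets the boundary of $\Pi=\{x_d\le f(x')\}$, where $f$ is affine with partial derivatives in $[-1,1]$. For a cube $G\subset\mathbb Z^{d-1}$ put
$$Y(G,f)=\{x\in\mathbb Z^d:x'\in G,\ 0\le x_d\le f(x')\}.$$

First suppose that $G$ has side $s$ and $0\le f\le Cs$ on $G$. Choose $z$ with $z-G=G$. The sum $f(x')+f(z-x')$ is a constant $t$. With $m=\lfloor t\rfloor+2$, the columns of $Y=Y(G,f)$ over $x'$ and $z-x'$ together have $m$ or $m-1$ sites. So $Y$ and $(z,m-1)-Y$ are disjoint and fill the box $G\times[0,m)$ up to $|G|$ sites. Both have the same value of $\delta$, hence $|\delta(Y)|\le Cs^{d-1}$.

Now let $G$ be the base of $\Gamma$. Bisect it repeatedly in all coordinates, stopping at cubes on which $f\ge0$ throughout or $f<0$ throughout. There are $O((R/s)^{d-2})$ final cubes of side $s$, and $|f|\le Cs$ on each. By (A2),
$$|\delta(Y(G,f))|\le C\sum_{s\le R\text{ dyadic}}(R/s)^{d-2}s^{d-1}\le CR^{d-1}.$$
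The same holds for $f-R$. Finally, $Y(G,f)$ is the disjoint union of $\Gamma\cap\Pi$ and a translate of $Y(G,f-R)$. ∎

**Lemma 4.2.** *Let $\delta\in\mathcal D$ and $n\geq16$. If $B$ is a polytope, then $|\delta(B_n)|\le C_Bn^{d-1}$. If $B$ has $C^2$ boundary, then $|\delta(B_n)|\le C_Bn^{d-1}\log\log n$.*

*Proof.* For a polytope, cover $B_n$ by boundedly many dyadic cubes of side comparable to $n$. Bisect a cube whenever its side exceeds one and it meets two facet hyperplanes of $nB$. There are $O((n/R)^{d-2})$ final cubes of side $R$. Each intersects $B_n$ in a set covered by Lemma 4.1. Summing $O(R^{d-1})$ over these cubes gives $O(n^{d-1})$.

For a $C^2$ body and real $n\geq1$, put $b(n)=\sup_{\delta\in\mathcal D}n^{1-d}|\delta(B_n)|$. For $n\geq16$ choose a power of two $R\in(\sqrt n/2,\sqrt n]$. If $\delta\in\mathcal D$, then
$$\delta_R(\Lambda)=R^{1-d}\delta(R\Lambda+\Lambda_R)$$
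also belongs to $\mathcal D$.

The sets $B_n$ and $RB_{n/R}+\Lambda_R$ differ only in the $O((n/R)^{d-1})$ dyadic cubes $\Gamma$ of side $R$ that meet the boundary of $nB$. In such a cube, the boundary lies within $O(R^2/n)=O(1)$ of a tangent hyperplane. Lemma 4.1 and (2.1) give $|\delta(B_n\cap\Gamma)|\le CR^{d-1}$. Removing these cubes from both sets, we find
$$|\delta(B_n)-R^{d-1}\delta_R(B_{n/R})|\le Cn^{d-1}.$$
Thus $b(n)\le b(n/R)+C$, where $n/R\le2\sqrt n$. After $O(\log\log n)$ iterations the argument is below $16$, and there $b$ is bounded by (2.1). ∎

## 5 Planar potentials with a large bias

In this section $d=2$ and $\varepsilon>0$ is fixed. Implied constants depend only on $\varepsilon$. The letter $M\geq2$ denotes a large absolute constant, chosen in the proof of Proposition 5.3.

### 5.1 Diagonal coordinates

The sites $(s+j,s-j)$ and $(s+j+1,s-j)$ form the **cell** at **position** $s$ in **row** $j$. Write the values of $\psi$ at these sites as $(-1)^{s+j}q_s(j)$ and $-(-1)^{s+j}p_s(j)$, and those of the potential as $V_s(j)$ and $W_s(j)$. The neighbours of the second site are the first sites of the cells $(s,j)$, $(s,j+1)$, $(s+1,j)$ and $(s+1,j+1)$. With $\nabla q(j)=q(j+1)-q(j)$, it follows that
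$$\langle\psi,(H_\omega-4)\psi\rangle=\sum_s\Big(\langle q_s,V_sq_s\rangle+2\langle p_s,\nabla(q_{s+1}-q_s)\rangle+\langle p_s,W_sp_s\rangle\Big). \tag{5.1}$$
For a finite set $U$ of sites or cells, $\sigma(U)$ denotes the signature of (5.1) on functions supported in $U$. For a finite interval $J$ of rows, $\nabla_J=1_J\nabla1_J$ is triangular with diagonal $-1$, and hence invertible on $\mathbb R^J$.

A **word** is a sequence $V_s,W_s,\dots,V_{s'},W_{s'}$ of functions of the row, called its **columns**. The word *on $J$* consists of the terms $s,\dots,s'$ of (5.1), with variables in $\mathbb R^J$ and with $\nabla_J$ in place of $\nabla$. Its **input** is $q_s$ and its **output** is $q_{s'+1}$. It will appear as part of a larger form, in which its other variables do not occur elsewhere.

Suppose that a column other than the first vanishes. Then its variable is a multiplier. The resulting constraint is $q_{t+1}=q_t$ if $W_t=0$, and $p_{t-1}=p_t$ if $V_t=0$. By (S2) we may delete this column, identify the two neighbouring variables and add their potentials, without changing the signature. We call this **merging**.

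Let $D\geq4$ be even. The intervals $[3Dm,3D(m+1))$ of rows are called **blocks**. Each has three thirds, numbered $a=-1,0,1$ in increasing order. A **triple** is $(j-D,j,j+D)$ with $j$ odd and in a middle third. Let $v=M$ on the thirds numbered $-1$ and $v=-1$ elsewhere. Let $\chi_c$ be the indicator of $c+D\mathbb Z$.

Given a function $\ell$ of the row, the **basic word** consists of the columns $\ell,M,M,0$, followed by the groups
$$0,\quad \chi_{c+1}-\chi_c,\quad v\chi_c,\quad \chi_c-\chi_{c+1}\qquad(c=0,2,\dots,D-2). \tag{5.2}$$
It has $2D+4$ columns and at most six nonzero entries in each row.

**Lemma 5.1.** *Let $J$ be a union of consecutive blocks. Up to a contribution $\frac56|J|$ to the signature, the basic word on $J$ with input $x$ may be replaced by*
$$\langle x,\ell x\rangle-\frac{\|\nabla_J(y-x)\|^2}{M}+M\|y\|^2-\sum_{j\in J\text{ odd}}\left(\frac{(\eta_{j-D}-\eta_j)^2}{v(j)}+2(\eta_{j-D}-\eta_j)y_{j-1}\right), \tag{5.3}$$
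*with output $y+\eta$. Here $y\in\mathbb R^J$ and $\eta$ are new variables, and $\eta$ is supported on the odd rows of $J$.*

*Proof.* After merging the zero column, the first four columns give
$$\langle x,\ell x\rangle+2\langle p,\nabla_J(y-x)\rangle+M\|p\|^2+M\|y\|^2$$
with output $y$. Completing the square in $p$ contributes $|J|$ and leaves the first three terms of (5.3).

Consider the group (5.2) with index $c$. Let $q^-$ be its input, $q^+$ its output and $p,q,p'$ its other variables. Put $W=\chi_{c+1}-\chi_c$ and $u=p-p'$. The form of the group is
$$2\langle p',\nabla_J(q^+-q^-)+Wu\rangle+2\langle\nabla_J^*u,q-q^-\rangle+\langle u,Wu\rangle+\langle q,v\chi_cq\rangle .$$
The coordinates of $q$ outside $c+D\mathbb Z$ are multipliers. Since $\nabla_J^*u(j)=u(j-1)-u(j)$, they force $u$ to jump only at rows $b\in c+D\mathbb Z$, starting from zero below $J$. Call its value on $[b,b+D)\cap J$ by the name $\eta_{b+1}$. Then
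$$\langle u,Wu\rangle=0,\qquad Wu=-\nabla_J(\chi_{c+1}\eta).$$
The multiplier $p'$ therefore imposes $q^+=q^-+\chi_{c+1}\eta$. In particular, no group changes the even rows, so $q^-(b)=y_b$. What remains is
$$\sum_{b\in J\cap(c+D\mathbb Z)}\Big(2(\eta_{b+1-D}-\eta_{b+1})(q(b)-y_b)+v(b)q(b)^2\Big).$$
We have $v(b)=v(b+1)$, so completing the squares in $q(b)$ gives the sum in (5.3). Over all groups, these squares contribute $\sum_{b\in J\text{ even}}\operatorname{sgn}v(b)=-|J|/6$. ∎

### 5.2 Nested strips

The potential depends on positive integers $K,Q,\nu_1,\dots,\nu_K$ and on $\mathbf i=(i_{-1},i_0,i_1)\in(\mathbb Z/Q\mathbb Z)^3$. Put $g=\lceil M/\varepsilon\rceil$ and
$$R_0=4,\qquad D_k=\nu_kR_{k-1},\qquad Z_k=3gD_k,\qquad R_k=4QK^2Z_k\qquad(1\le k\le K). \tag{5.4}$$
Blocks, thirds and triples of level $k$ are those with $D=D_k$.

The intervals of positions $[mR_K,(m+1)R_K)$ are the **strips** of level $K$. In a strip of level $k\geq1$, the first and last $Z_k$ positions form its **opening** and **closing zones**. The rest is its **interior**, which we divide into strips of level $k-1$ and length $R_{k-1}$, its **children**. Every strip of level $k$ has the form $[mR_k,(m+1)R_k)$, and we call $m$ its **index**. All zones together occupy a fraction at most $1/(2K)$ of the positions.

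Each strip has a **label** $\ell$, a function of the row. At level $K$ put $\ell=2$. For a strip of level $k-1$ with index $m$, and a row $j$ in a third of level $k$ numbered $a$, put
$$\ell(j)=\begin{cases}-\frac18&\text{if } m\equiv i_a \pmod Q,\\ 2&\text{otherwise}.\end{cases}$$

Strips of level $0$ carry the zero potential. For a strip of level $k\geq1$, take the basic word with its label and with $D=D_k$. Replace each column $X$ by $g$ columns $X/g$ separated by zero columns. Then append zeros to obtain $2Z_k$ columns
$$X_0,\ X_1,\ \dots,\ X_{2Z_k-2},\ 0 .$$
This is the potential in the opening zone, and merging turns it back into the basic word. The closing zone carries
$$-X_{2Z_k-2},\ \dots,\ -X_1,\ -X_0,\ 0 .$$
The resulting potential is periodic in both directions, with periods independent of $\mathbf i$. Its values lie in
$$F_\varepsilon=g^{-1}\{0,\pm\tfrac18,\pm1,\pm2,\pm M\}\subset[-\varepsilon,\varepsilon].$$
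Each zone has at most $6g$ nonzero entries in any row.

**Lemma 5.2.** *On any interval of rows, the word of a complete strip can be removed by merging, with its input and output identified.*

*Proof.* This is clear at level $0$. At a higher level, first remove the children by induction. The remaining word collapses from its central zero column outwards, since each merge creates a new zero column. ∎

### 5.3 The signature of a staircase

Let $I$ be a finite interval of rows and $\tau:I\to\mathbb Z$. Let $T_{k}(\tau)$ be the number of triples $(j-D_k,j,j+D_k)$ of level $k$ in $I$ such that
$$\lfloor\tau(j+aD_k)/R_{k-1}\rfloor\equiv i_a\pmod Q\qquad\text{for }a=-1,0,1 .$$

**Proposition 5.3.** *Let $\tau$ be monotone, let $s_0\in R_K\mathbb Z$ with $s_0\le\min\tau$, and let $U$ consist of the cells with $j\in I$ and $s_0\le s\le\tau(j)$. Suppose that $|I|$, $\max\tau-s_0$ and $R_K$ are at most $L$. Let $b$ be the number of rows for which $\tau(j)$ lies in a zone. Then*
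$$\sigma(U)=\tfrac73K|I|-2\sum_{k=1}^KT_k(\tau)+O(L+Kb).$$

*Proof.* The intervals $I_s=\{j\in I:\tau(j)\geq s\}$ decrease with $s$. Hence in the term $s$ of (5.1) we may replace $\nabla$ by $\nabla_{I_s}$. Having done so, we let $q_{\tau(j)+1}(j)$ be a free variable, with no potential, instead of zero. By (S1) this changes the signature by at most $|I|$.

For a strip $S$ define three sets of rows. They are intervals because $\tau$ is monotone.

- $J(S)$ consists of the rows with $\tau(j)\in S$.
- $P(S)$ consists of the rows for which $\tau(j)$ lies to the right of $S$ but within its parent. At level $K$ the second condition is omitted.
- For $S$ of level $k\geq1$, $J^*(S)$ is the union of the blocks of level $k$ in $I$ that $\tau$ maps into the interior of $S$. At level $0$ it is empty.

Call a row *good* if it lies in some $J^*(S)$ at each level $1,\dots,K$. Of the rows ending in the interior of a strip $S$ of level $k$, fewer than $6D_k$ lie outside $J^*(S)$. So the number $b'$ of rows that are not good satisfies
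$$b'\le b+\sum_{k=1}^K\frac{2L}{R_k}\,6D_k\le b+\frac LK. \tag{5.5}$$

*Step 1: Separating the rows.* Given $s$, let $S$ be the smallest strip containing it. Then $I_s$ is the disjoint union of $J(S)\cap I_s$ and the sets $P(S')$ with $S'\supseteq S$. Split $J(S)\cap I_s$ further into $J^*(S)\cap I_s$ and at most two other intervals. This partitions $I_s$ into at most $K+4$ intervals $J$. Replace $\nabla_{I_s}$ by the direct sum of the operators $\nabla_J$.

If $W_s=0$, this amounts to an invertible substitution in $p_s$ and leaves the signature unchanged. Otherwise $s$ is one of at most $L/K$ positions in zones, and the change has rank $O(K)$. The total error is $O(L)$.

*Step 2: Removing traversed strips.* For every $S$, the form now contains the word of $S$ on $P(S)$. The rectangles $S\times P(S)$ are disjoint, and Lemma 5.2 removes them all. On row $j$, only zones of strips containing $\tau(j)$ still carry a potential.

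In the zones of each $S$, erase the potential on the rows in $J(S)\setminus J^*(S)$. These rows are not good, so the error is $O(Kb')$. Now remove the multipliers $p_s$ on the erased parts and in the strips of level $0$.

For each $S$ of positive level, what remains is its opening zone on $J^*(S)$. Along each row, the output of one such zone is the input of the next, and the last output is free.

*Step 3: Evaluating the opening zones.* Apply merging and Lemma 5.1 to every remaining zone. This contributes $\frac56\sum_S|J^*(S)|$ and leaves the sum of the forms (5.3). Its independent variables are the vectors $y_S$ and $\eta_S$ and the first input on each row.

Set the following variables to zero: the first inputs, all $\eta_S$ of level $1$, and the entries of $\eta_S$ on every triple containing a row that is not good. The error is $O(L+Kb')$. Then substitute $M^{-1/2}y_S$ for $y_S$.

Each surviving entry of $\eta_S$, on row $j$ say, enters the input of the child of $S$ containing $\tau(j)$. There it meets the label of that child. The form is therefore
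$$\sum_S\|y_S\|^2+\sum_{\text{surviving triples}}\Big((\eta_{-1}-\eta_0)^2+(\eta_0-\eta_1)^2+\sum_{a=-1}^1\ell_a\eta_a^2\Big)+\mathcal R. \tag{5.6}$$
Here $\eta_a$ and $\ell_a$ denote the three entries and the three labels belonging to a triple. The matrix of $\mathcal R$ has boundedly many nonzero entries in each row, each of size $O(M^{-1/2})$. Thus $\|\mathcal R\|\le CM^{-1/2}$ with an absolute constant $C$.

If all three labels are $-\frac18$, the form of the triple has eigenvalues $-\frac18,\frac78,\frac{23}8$, and its signature is $1$. Suppose instead that $\ell_a=2$ for some $a$. By the Cauchy–Schwarz inequality,
$$(\eta_{-1}-\eta_0)^2+(\eta_0-\eta_1)^2+2\eta_a^2\geq\tfrac25\max_{a'}\eta_{a'}^2\geq\tfrac2{15}\sum_{a'}\eta_{a'}^2 .$$
The form of the triple is then bounded below by $\frac2{15}-\frac18=\frac1{120}$, and its signature is $3$.

Fix $M$ so that $CM^{-1/2}<\frac1{120}$. Then $\mathcal R$ does not affect the signature of (5.6). Up to errors $O(L+Kb')$,

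- $\sum_S|J^*(S)|$ equals $K|I|$,
- the number of surviving triples is $K|I|/6$,
- the number of those with three labels $-\frac18$ is $\sum_kT_k(\tau)$.

Since $\frac56+1+\frac36=\frac73$, the claim follows from (5.5). ∎

### 5.4 Averaging over translations

Translate the periodic potential by a uniformly distributed element of a period cell of $\mathbb Z^2$. Its law then satisfies (M1). Let $\delta_{\mathbf i}$ be its defect at energy $4$.

Let $A\subset\mathbb R^2$ be compact and convex. In the real coordinates $(s,j)$ defined by $x=(s+j,s-j)$, write it as $\{t^-(j)\le s\le t^+(j)\}$, with $j$ in an interval.

**Proposition 5.4.** *Suppose that $R_K$ and the diameter of $A$ are at most $L$, and let $\Lambda=A\cap\mathbb Z^2$. Then $N(4)=\frac12$, and for every configuration*
$$N(\Lambda,\omega)(4)-\tfrac12|\Lambda|=O(KL). \tag{5.7}$$
*Let $\mathbf m=(m_{-1},m_0,m_1)$ be $(0,-1,1)$ or $(1,-2,1)$, and put*
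$$\varphi_k^\pm(j)=e\Big(\frac1{QR_{k-1}}\sum_am_a\,t^\pm(j+aD_k)\Big).$$
*Then, with $j$ running over the integers for which this is defined,*
$$\sum_{\mathbf i}e(\mathbf m\cdot\mathbf i/Q)\,\delta_{\mathbf i}(\Lambda)=\frac16\sum_{k=1}^K\sum_j\big(\varphi_k^+(j)-\varphi_k^-(j)\big)+O\Big(\frac{KL}Q+Q^3L\Big). \tag{5.8}$$

*Proof.* An eigenfunction on $\Lambda$ is determined by its values at the sites whose left neighbour is outside $\Lambda$. This follows by solving the eigenvalue equation from left to right. So the eigenvalue $4$ has multiplicity $O(L)$, and
$$N(\Lambda,\omega)(4)=\tfrac12|\Lambda|-\tfrac12\sigma(\Lambda)+O(L).$$

We translate $\Lambda$ instead of the potential. At the cost of changing $O(L)$ sites, the translation is by a uniform number of positions and an independent uniform number of rows. At the same cost, the translated set consists of the cells with $\tau^-(j)<s\le\tau^+(j)$, where $\tau^\pm$ are the translates of $\lfloor t^\pm\rfloor$.

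Split the rows into at most three intervals on which both $\tau^+$ and $\tau^-$ are monotone. On each interval the set is the difference of two staircases with a common $s_0$. These splittings cut $O(L)$ edges and $O(\sum_kD_k)=O(L)$ triples. Apply Proposition 5.3 with a constant multiple of $L$. The terms $\frac73K|I|$ cancel, and we get
$$N(\Lambda,\omega)(4)-\tfrac12|\Lambda|=\sum_k\big(T_k(\tau^+)-T_k(\tau^-)\big)+O(L+Kb), \tag{5.9}$$
where $b$ counts the rows with $\tau^+(j)$ or $\tau^-(j)$ in a zone.

This proves (5.7). Applying (5.7) to growing squares gives $N(4)=\frac12$. Since zones have density at most $1/(2K)$, we have $\mathbb Eb=O(L/K)$. So the expected error in (5.9) is $O(L)$.

Each triple is counted in $T_k(\tau)$ for exactly one $\mathbf i$. Hence
$$\sum_{\mathbf i}e(\mathbf m\cdot\mathbf i/Q)\,T_k(\tau)=\sum_{\text{triples}}e\Big(\frac1Q\sum_am_a\Big\lfloor\frac{\tau(j+aD_k)}{R_{k-1}}\Big\rfloor\Big).$$
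Dropping the integer parts changes each term by $O(1/Q)$. The translation of positions then cancels because $\sum_am_a=0$. Each row is the centre of a triple of level $k$ with probability $\frac16$, which gives (5.8). ∎

## 6 Proofs of the main results

*Proof of Theorem 3.2.* Fix $E$ and let $\delta$ be the defect. Partition $B_n$ into the maximal dyadic cubes it contains. Those of side $R$ lie within $O(R)$ of the boundary of $nB$, so there are $O((n/R)^{d-1})$ of them. By (A2) and (A3), $|\delta(B_n)|\le C_Bn^{d-1}\log n$.

If $B$ is centrally symmetric, then $-B_n$ differs from a lattice translate of $B_n$ in $O(n^{d-1})$ sites. By (2.1), we may replace $\delta(\Lambda)$ by $\frac12(\delta(\Lambda)+\delta(-\Lambda))$. This function belongs to $\mathcal D$, so Lemma 4.2 gives the other two bounds.

For the zero potential, the second moment of $\bar N(\Lambda,0)$ about $2d$ is $2d-|\partial\Lambda|/|\Lambda|$, and that of $N$ is $2d$. Both distributions are supported in $[0,4d]$. Integration by parts gives
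$$|\partial\Lambda|/|\Lambda|\le8d^2\|\bar N(\Lambda,0)-N\|_\infty ,$$
which proves the last assertion. ∎

For the lower bounds we slice $B$ by parallel planes. Let $w\in\mathbb Q^{d-1}$ with $\|w\|_1=1$. Let $\iota:\mathbb R^{d-2}\to\mathbb R^{d-1}$ be a linear map with integer entries whose range is complementary to $\mathbb Rw$. Define
$$T(s,j,z)=\big(s+j,\ (s-j)w+\iota z\big),$$
and write
$$T^{-1}B=\{(s,y):y=(j,z)\in B',\ f^-(y)\le s\le f^+(y)\}.$$
Here $f^+$ is concave and $f^-$ is convex. For $d=2$ the variable $z$ is absent. Distributions of functions on $B'$ refer to Lebesgue measure.

We use the uniqueness theorem of Minkowski, Aleksandrov, Fenchel and Jessen [Sch14, Theorem 8.1.1]: two convex bodies with the same surface area measure are translates of each other. The surface area measure is the image of boundary area under the outer unit normal.

**Lemma 6.1.** *If $B$ is not centrally symmetric, then after a permutation of the coordinates there is $w$ for which $\partial_jf^+$ and $\partial_jf^-$ have different distributions.*

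*Proof.* Let $\mathsf S$ be the surface area measure of $B$, and put $\mathsf a=(1,w)$ and $\mathsf b=(1,-w)$. Projecting the boundary along $\mathsf a$ gives, for bounded measurable $\phi$,
$$\int_{B'}\big(\phi(\partial_jf^+)-\phi(\partial_jf^-)\big)\,dy=\frac1{|\det T|}\int\phi\Big(-\frac{\xi\cdot\mathsf b}{\xi\cdot\mathsf a}\Big)\,\xi\cdot\mathsf a\;d\mathsf S(\xi).$$
Suppose that this vanishes for all $w$ and $\phi$. Write $\xi=(\xi_1,\xi')$ and $u=\xi'\cdot w/\xi_1$. For real $t$,
$$\xi_1\big(e(tu)-e(-t)\big)=\frac{e(tu)-e(-t)}{1+u}\;\xi\cdot\mathsf a ,$$
where both sides are read as zero if $\xi_1=0$. The fraction is a bounded function of $\xi\cdot\mathsf b/\xi\cdot\mathsf a=(1-u)/(1+u)$. Since $\int\xi_1\,d\mathsf S=0$, we obtain
$$\int\xi_1\,e(t\,\xi'\cdot w/\xi_1)\,d\mathsf S(\xi)=0 .$$

The vectors $tw$ are dense in $\mathbb R^{d-1}$. So the image of $\xi_1\,d\mathsf S$ under $\xi\mapsto\xi'/\xi_1$ has zero Fourier transform and vanishes. This map identifies exactly the pairs $\pm\xi$, hence $\mathsf S$ is even on $\{\xi_1\neq0\}$. If this happened for every choice of the first coordinate, $\mathsf S$ would be even, and $-B$ would be a translate of $B$. ∎

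*Proof of Theorem 3.1.* If $B$ is not centrally symmetric, choose the coordinates and $w$ by Lemma 6.1. Otherwise let $w$ be the first unit vector. For $d\geq3$ take $\varepsilon=1$. The parameters in (5.4) will satisfy $R_K\le n$.

*Step 1: Passing to dimension $d$.* For $d=2$ we use the potential of Section 5.4, with $w=1$. This is no restriction, since the conclusion of Lemma 6.1 was derived using only the lines $\mathbb Rw$.

For $d\geq3$, let $\gamma:\mathbb Z\to\mathbb Z^{d-1}$ be a nearest-neighbour path that is monotone in each coordinate and has periodic steps with mean $w$. Replace $\iota$ by a large integer multiple. Then the *sheets*
$$\mathbb Z\times(\gamma(\mathbb Z)+\iota z),\qquad z\in\mathbb Z^{d-2},$$
are disjoint and non-adjacent, and each induces a copy of the graph $\mathbb Z^2$. Their union is periodic, with some density $\rho>0$. Give the sheets independent copies of the planar potential and all other sites a value $\lambda$. Finally, translate the configuration uniformly over a period of the union. The law satisfies (M1).

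On a finite set, as $\lambda\to\infty$, the eigenvalues that stay bounded increase to those of the compression to the sheets. So for large $\lambda$, the counts at energy $2d$ on $B_n$ and on $\Lambda_n$ equal the sums of the planar counts at energy $4$, for every configuration. The cube $\Lambda_n$ meets $O(n^{d-2})$ sheets, each in a planar box. Hence (A3) and (2.1) give $N(2d)=\rho/2+O(1/n)$.

The sheets contain $\rho|B_n|+O(n^{d-1})$ sites of $B_n$. Up to $O(n^{d-1})$ sites in total, these are the lattice points of the convex slices
$$A_z=\{x\in\mathbb R^2:(x_1,x_2w+\iota z)\in nB\}.$$
Only $O(n^{d-2})$ slices are nonempty.

In every dimension, put $X_{\mathbf i}=N(B_n,\omega)(2d)-|B_n|N(2d)$. Summing Proposition 5.4 over the slices gives
$$|X_{\mathbf i}|\le CKn^{d-1},\qquad \Big|\sum_{\mathbf i}e(\mathbf m\cdot\mathbf i/Q)\,\frac{\mathbb EX_{\mathbf i}}{n^{d-1}}-\frac16\sum_{k=1}^K(\Phi_k^+-\Phi_k^-)\Big|\le C\Big(\frac KQ+Q^3\Big). \tag{6.1}$$
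The constant $C$ is independent of $n$, $K$, $Q$ and the $\nu_k$. With $h_k=D_k/n$ and $\mu_k=\nu_k/Q$, the main terms are
$$\Phi_k^\pm=n^{1-d}\sum_{\substack{(j,z)\in n^{-1}\mathbb Z^{d-1}\\(j-h_k,z),\,(j+h_k,z)\in B'}}e\Big(\frac{\mu_k}{h_k}\sum_am_af^\pm(j+ah_k,z)\Big).$$
Note that $h_k\le K^{-2}$. We now choose the parameters so that $K\asymp na_n$ and $\Phi_k^+-\Phi_k^-$ converges, uniformly in $k$, to a number $\Phi\neq0$ independent of $Q$.

*Step 2: Bodies without central symmetry.* Take $\mathbf m=(0,-1,1)$. By Lemma 6.1, and by uniqueness and continuity of Fourier transforms, there is a rational $\mu>0$ with
$$\Phi:=\int_{B'}\big(e(\mu\,\partial_jf^+)-e(\mu\,\partial_jf^-)\big)\,dy\neq0 .$$
Let $Q$ be a multiple of the denominator of $\mu$, and put
$$\nu_k=\mu Q,\qquad K=\Big\lfloor\frac{\log n}{3\log\log n}\Big\rfloor .$$
Then $R_K=4(12g\mu Q^2K^2)^K\le n$ for large $n$.

At a point where a convex function is differentiable, its difference quotients over segments shrinking to that point converge to the directional derivative. Writing the sums as integrals of step functions, dominated convergence gives $\Phi_k^+-\Phi_k^-\to\Phi$ along every sequence $k=k(n)$. This is the required uniform convergence.

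*Step 3: Bodies with $C^2$ boundary.* Take $\mathbf m=(1,-2,1)$. In the interior of $B'$ the functions $f^\pm$ are $C^2$, and $\partial_j^2f^+\le0\le\partial_j^2f^-$. These derivatives cannot both vanish identically, since a plane section through an interior point of $B$ would then be a polygon. So their distributions differ, and for some $\theta>0$
$$\Phi:=\int_{B'}\big(e(\theta\,\partial_j^2f^+)-e(\theta\,\partial_j^2f^-)\big)\,dy\neq0 .$$
Put
$$K=\lfloor\tfrac12\log\log n\rfloor,\qquad \nu_k=\Big\lceil\sqrt{\theta Qn/R_{k-1}}\,\Big\rceil .$$

The ratios $x_k=n/R_k$ satisfy $x_k\geq c\sqrt{x_{k-1}}/K^2$ as long as $x_{k-1}\geq1$. For large $n$, induction gives
$$x_k\geq(n/4)^{3^{-k}}\geq\exp\big((\log n)^{2/5}\big)\qquad(0\le k\le K).$$
Indeed, the second inequality holds because $\frac12\log3<\frac35$, and it ensures that $c\sqrt{x_{k}}/K^2\geq x_{k}^{1/3}$ at the next step.

Thus $R_K\le n$, and $\mu_kh_k=\nu_k^2/(Qx_{k-1})\to\theta$ uniformly in $k$. The second differences of $f^\pm$ divided by $h_k^2$ converge locally uniformly to $\partial_j^2f^\pm$. Again $\Phi_k^+-\Phi_k^-\to\Phi$ uniformly in $k$.

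*Step 4: Choosing the potential.* In either case, fix an admissible $Q$ with $C/Q<|\Phi|/12$. Since $K\to\infty$, (6.1) shows that for every large $n$ one of the $Q^3$ choices of $\mathbf i$ satisfies
$$|\mathbb EX_{\mathbf i}|\geq cKn^{d-1}.$$
As $|X_{\mathbf i}|\le CKn^{d-1}$, the event $|X_{\mathbf i}|\geq\frac c2Kn^{d-1}$ has probability at least $c/(2C)$. Dividing by $|B_n|$ gives both inequalities of the theorem for a potential satisfying (M1).

*Step 5: Finite correlation range.* For $z\in\mathbb Z^d$, take independent copies $\omega^z$ of this potential and independent uniform variables $\zeta_z\in[0,1]$. Let $z(x)$ minimize $\zeta$ on $x+[-n^2,n^2]^d$, and put $\tilde\omega_x=\omega_x^{z(x)}$. This potential takes the same values and satisfies (M1) and (M2) with $r=2dn^2$.

With probability $1-O(1/n)$, the map $z(\cdot)$ is constant on $B_n\cup\Lambda_n$. So the law on that set changes by $O(1/n)$ in total variation. By (2.1), the IDS also changes by $O(1/n)$. Both changes are $o(a_n)$, so the inequalities persist with a smaller $c$. ∎

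*Proof of Corollary 3.3.* We use Baire's theorem in the compact metrizable convex set of stationary measures on $F_\varepsilon^{\mathbb Z^2}$. The ergodic measures are its extreme points, and so form a $G_\delta$ set. They are dense, because the construction of Step 5 approximates any stationary measure by measures satisfying (M2).

The functional $b_n(\mathbb P)=\mathbb E\bar N(B_n,\cdot)(4)-N(4)$ is affine, and it is continuous by (2.1). Hence
$$O_m=\{\mathbb P:|b_n(\mathbb P)|>ma_n'\text{ for some }n\geq m\}$$
is open. Let $\mathbb P_n$ be the measures from Theorem 3.1. If $\mathbb P\notin O_m$ and $0<t<1$, then for large $n$
$$|b_n((1-t)\mathbb P+t\mathbb P_n)|\geq tca_n-ma_n'>ma_n' .$$
So $O_m$ is dense, and $\bigcap_mO_m$ contains an ergodic measure. ∎

## 7 Other settings and open questions

The upper bounds use only translation invariance and almost additivity. They therefore apply, for example, to nearest-neighbour percolation Hamiltonians. The lower bounds restrict any extension of the quantitative theory to general Følner sequences. Already on $\mathbb Z^2$, for convex sets and one small ergodic potential, the bias need not be $O(|\partial\Lambda|/|\Lambda|)$.

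Three questions remain open here. The first is the exact order for a triangle, where our loss of $\log\log n$ comes from the factor $K^2$ between consecutive scales in (5.4). The second is whether the walls can be avoided for $d\geq3$. The third is whether the bias on convex bodies is $O(1/n)$ uniformly over independent, identically distributed potentials.
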